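\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[cmex10]{amsmath}
\usepackage{bm}
\usepackage{cite}
\usepackage{booktabs}

\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\Rnd}{\mathcal{R}_{n,d}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{rmk}{Remark}

\begin{document}
\title{The Delay Needed for Efficient Decoding\\ in Nonadaptive Tropical Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tropical group testing models pooled PCR tests in which specimens may be added after a delay. A tropical code determines the Ct values of up to $d$ infected persons among $n$ from $t$ tests, but its definition offers no decoder other than a search over sets of $d$ persons. We show that the worst-case cost of decoding is governed by the delays. Every tropical code can be rescaled and randomly perturbed, without changing who is placed in which test, so that with probability at least $1-\epsilon$ all inputs are decoded in $O(n^{1+\delta}t^4)$ operations. For fixed $\epsilon$ and $\delta$, this multiplies the range of delays by only a polynomial in $t$. In particular, delays below $4t^7$ suffice for polynomial-time decoding on every $d$-separable design. Conversely, there is a constant $c>0$ such that, unless $\NP=\RP$, no polynomial-time method chooses delays of at most $t^c$ and decodes on all $d$-separable designs. If factoring has no polynomial-size circuits, there is even an explicit sequence of such designs, with an order-optimal number of tests, on which no choice of delays up to $t^c$ admits polynomial-size decoders. For zero delay, which is the case of classical separable codes, we show that exhaustive search is essentially optimal for every fixed $d\ge2$ under the randomized strong exponential time hypothesis.
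\end{abstract}

\section{Introduction}
\label{sec:intro}

A polymerase chain reaction (PCR) test doubles the viral material in a tube once per cycle and reports the cycle at which the material becomes detectable. This number is the \emph{Ct value}. A strong infection has a small Ct value, and a healthy specimen has Ct value $\infty$. Viral loads are spread over many orders of magnitude, so a pooled test reports, to a good approximation, the smallest Ct value in the pool. A specimen can also be put into the tube some cycles late, and this \emph{delay} is then added to its Ct value.

Wang, Gabrys and Vardy~\cite{WGV} turned these two observations into a model of group testing over the tropical semiring, whose operations are $a\oplus b=\min(a,b)$ and $a\odot b=a+b$. In the nonadaptive model, $t$ tests on $n$ persons are described by a \emph{schedule} $S\in(\N\cup\{0,\infty\})^{t\times n}$. The entry $S_{ij}$ is the delay of person $j$ in test $i$, and it is $\infty$ if that person is left out. A vector $\vec x$ of Ct values produces the outcome $\vec y=S\odot\vec x$, where
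\[
y_i=\min_{1\le j\le n}(S_{ij}+x_j).
\]
Let $\Rnd$ be the set of vectors in $(\N\cup\{0,\infty\})^n$ with at most $d$ finite entries. The schedule is a \emph{$(t,n,d)$-tropical code} if $\vec x\mapsto S\odot\vec x$ is injective on $\Rnd$. Its \emph{maximum delay} is its largest finite entry. To \emph{decode} is to compute $\vec x\in\Rnd$ from $S$, $d$ and $S\odot\vec x$.

Work on general $d$ has concentrated on injectivity. A sufficient condition on the pooling pattern, double disjunction, was given in~\cite{WGV}, and Kwan and Wang~\cite{KW} constructed patterns that satisfy it. The decoder described for these codes examines candidate sets of $d$ persons. The same difficulty is much older than the tropical model. With all delays equal to zero, tropical codes are exactly the uniquely decipherable, or separable, codes of Kautz and Singleton~\cite{KS}. For these, no general decoder is known that does substantially better than trying about $n^d$ sets~\cite{Fan,Vorobyev}.

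In this paper we ask how much delay it takes to avoid that search when the pooling pattern is given. We prove three results.
\begin{enumerate}
\item Every tropical code has a perturbation, with the same pooling pattern, that is decodable in time nearly linear in $n$ and polynomial in $t$. The range of delays grows by a factor polynomial in $t$, however large $n$ is (Theorem~\ref{thm:decoder} and Corollary~\ref{cor:tradeoff}).
\item Without delays, decoding is $\NP$-hard under randomized reductions. For fixed $d\ge2$ it cannot be done in time $n^{d-\delta}t^{O(1)}$ for any $\delta>0$, assuming the randomized strong exponential time hypothesis (Theorem~\ref{thm:nodelay}).
\item There are pooling patterns on which every schedule is a code, and on which every schedule with maximum delay at most $t^c$ is hard to decode, under standard complexity assumptions (Theorem~\ref{thm:smalldelay} and Corollary~\ref{cor:threshold}).
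\end{enumerate}
Thus, unless $\NP=\RP$, the delay needed for efficient decoding on the worst separable pattern is $t^{\Theta(1)}$.

{\bf Notation.} We write $[n]=\{1,\dots,n\}$ and assume $1\le d<n$ and $t\ge2$. Random matrices are in boldface, and families of sets are in calligraphic type. The \emph{support} of $\vec x$ is the set of indices of its finite entries. A \emph{transversal} of a family of sets is a set that meets every member. A clause of a Boolean formula is identified with its set of literals, and a 3-CNF formula has at most three literals in each clause.

\section{Summary of Existing Results}
\label{sec:summary}

The \emph{design} of a schedule $S$ is the list of blocks $B_j=\{i:S_{ij}<\infty\}$ for $j\in[n]$. We say that $S$ is a schedule \emph{on} this design. A design can equally be described by listing its tests as sets of persons, with repetitions allowed. A test is \emph{positive} for a set $X$ of persons if it meets $X$, and \emph{negative} otherwise. The \emph{private tests} of $j\in X$ are those in
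\[
P_j=B_j\setminus\bigcup_{k\in X\setminus\{j\}}B_k .
\]

\begin{defn}
A design is \emph{$d$-disjunct} if every block contains a test outside the union of the blocks of any $d$ or fewer other persons. It is \emph{$d$-doubly disjunct} if there are always two such tests. It is \emph{$d$-separable} if distinct sets of at most $d$ persons have distinct sets of positive tests.
\end{defn}

A $d$-disjunct design is $d$-separable, and a $d$-separable design is $(d-1)$-disjunct~\cite{KS}. The next lemma places tropical codes among these classes. It is elementary (compare~\cite[Sec.~VI]{WGV}), and we include a proof.

\begin{lemma}
\label{lem:basic}
The design of a $(t,n,d)$-tropical code is $(d-1)$-disjunct, and so $t\ge d$. Every schedule on a $d$-separable design is a $(t,n,d)$-tropical code. A schedule with maximum delay zero is such a code only if its design is $d$-separable.
\end{lemma}
\begin{IEEEproof}[\bf Proof]
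Let $l$ be the maximum delay. Suppose that $B_z$ is covered by the blocks of a set $U\not\ni z$ with $|U|<d$. Give the members of $U$ Ct value $0$. Then $x_z=l+1$ and $x_z=\infty$ produce the same outcome, so the schedule is not a code. Hence, in a code, each of any $d$ persons has a private test, and $t\ge d$.

On a $d$-separable design, the set of tests with finite outcome determines the support of $\vec x$. A private test $i$ of an infected person $j$ then gives $x_j=y_i-S_{ij}$. Finally, when all delays are zero, two sets with the same positive tests are confused if all their members have Ct value $0$.
\end{IEEEproof}

On a separable design, therefore, the choice of delays has no bearing on whether the outcome determines $\vec x$. It can only affect the work needed to find $\vec x$.

Every $(d-1)$-doubly disjunct design carries a tropical code, whose delays have polynomially many bits~\cite[Thm.~31]{WGV}. Such designs are obtained from disjunct ones as follows.

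\begin{thm}[Theorem 2 in~\cite{KW}]
\label{thm:doubling}
Performing every test of a $d$-disjunct design twice gives a $d$-doubly disjunct design.
\end{thm}

We also use the Kautz--Singleton designs~\cite{KS}. For a prime $r>kd$, the graphs of the polynomials of degree at most $k$ over $\F_r$ are the blocks of a $d$-disjunct design with $r^{k+1}$ persons and $r^2$ tests. Taking $k=\lceil\log_2n\rceil$ gives explicit $d$-disjunct designs with $O(d^2\log^2n)$ tests. In the other direction, Bassalygo's bound states that a $(d-1)$-disjunct design has $t\ge\min\{n,\binom{d+1}{2}\}$; see~\cite{DR}.

Known fast decoders require more of the design than separability. On a $d$-disjunct design it is enough to discard everyone who lies in a negative test. Intermediate classes with fast decoders were introduced in~\cite{Fan,Vorobyev}, and specially built designs allow decoding in time sublinear in $n$~\cite{INR,CN}. For tropical testing without delays, Paligadu, Johnson and Aldridge~\cite{PJA} analyze efficient decoders under a small-error criterion on random designs.

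On the side of hardness, explaining an outcome of an arbitrary design is the set cover problem, and recognizing separable designs is itself hard~\cite{CDKL}. Neither fact applies to decoding a design that is promised to be separable, and we are not aware of an earlier hardness result for that problem. Part 3 of Corollary~\ref{cor:threshold} allows unlimited preprocessing of the code, as Bruck and Naor~\cite{BN} did for linear codes.

\section{Result I: An Efficient Decoder for Perturbed Codes}
\label{sec:decoder}

In this section we perturb an arbitrary tropical code and give a decoder for the result.

\subsection{Definition}

\begin{defn}
Let $S$ be a $(t,n,d)$-tropical code and let $J$ be a positive integer. The \emph{$J$-perturbation} of $S$ is the random schedule $\bm S'$ with entries
\[
\bm S'_{ij}=2dJ\,S_{ij}+\bm R_{ij},
\]
where the $\bm R_{ij}$ are independent and uniform on $\{0,\dots,J-1\}$. Infinite entries stay infinite.
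\end{defn}

If time is measured in units of $1/(2dJ)$ of a cycle, this moves each delay of $S$ by less than $1/(2d)$ of a cycle. The perturbation is drawn once and is known to the decoder. The Ct values may be chosen adversarially afterwards.

\subsection{Construction of the decoder}
\label{sec:alg}

The decoder has an integer parameter $K\ge3$. Given a schedule $S'$ and an outcome $\vec y$, let $Y=\{i:y_i<\infty\}$. For each person $j$ with $B_j\subseteq Y$, put
\begin{align*}
\hat x_j&=\max_{i\in B_j}(y_i-S'_{ij}),\\
A_j&=\{i\in B_j: y_i=S'_{ij}+\hat x_j\}.
\end{align*}
Let $L$ be the set of persons with $B_j\subseteq Y$ and $\hat x_j\ge0$. A \emph{cover} is a set $C\subseteq L$ with $|C|\le d$ and $\bigcup_{j\in C}A_j=Y$. The decoder finds a set of persons by the following steps and reports the values $\hat x_j$ on it.
\begin{enumerate}
\item If $|L|\le d$, return $L$.
\item For each nonempty set $T$ of at most $K$ tests, form $U_T=\{j\in L:B_j\cap T=\emptyset\}$. If $|U_T|=d-1$ and $U_T\cup\{z\}$ is a cover for some $z\in L$, return that cover.
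\item Start with $F=\emptyset$ and repeat the following $d$ times. Put
\[
W=Y\setminus\bigcup_{j\in F}A_j,\quad C=\{z\in L:|A_z\cap W|>K\}.
\]
Find a test in $W$ that lies in $A_z$ for exactly one $z\in C$, and add that $z$ to $F$. If there is no such test, report failure. At the end, return $F$.
\end{enumerate}

The quantities $\hat x_j$ and $A_j$ come from the classical method for solving tropical linear systems~\cite{Butkovic}. Step 3 is an iterated form of the definite defectives rule~\cite{ABJ,PJA}, with an added threshold. What makes the decoder work on every design is that Steps 2 and 3 are complementary. Disjunctness makes Step 2 succeed if some infected person has few private tests. Otherwise the perturbation makes Step 3 succeed.

\subsection{Performance of the decoder}

\begin{thm}
\label{thm:decoder}
Let $S$ be a $(t,n,d)$-tropical code with maximum delay $l$. Let $0<\epsilon<1$, and let $K\ge3$ and $J\ge2t^4n^{3/K}/\epsilon$ be integers.
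\begin{enumerate}
\item Every realization of the $J$-perturbation $\bm S'$ is a $(t,n,d)$-tropical code with the same design as $S$ and maximum delay less than $2dJl+J$.
\item With probability at least $1-\epsilon$, the decoder recovers every $\vec x\in\Rnd$ from $\bm S'\odot\vec x$. It uses $O(nt^{K+1})$ additions and comparisons.
\end{enumerate}
\end{thm}

We will use a sparsity property of random delays to establish Theorem~\ref{thm:decoder}. It extends the use of cycle sums in~\cite{WGV}, and the role of the randomness is similar to that in the isolation lemma~\cite{MVV}.

A \emph{tangle of order $m$} consists of disjoint sets $H,G$ of persons with $|H|=m$ and $1\le|G|\le m$, together with the following data. For each $h\in H$ there are $K+1$ distinct tests $i\in B_h$, and each of them is assigned a partner $g(h,i)\in G$ whose block contains $i$. The tangle is \emph{balanced} if there are integers $w_j$, for $j\in H\cup G$, such that
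\begin{equation}
\label{eq:balance}
S'_{ih}+w_h=S'_{i,g(h,i)}+w_{g(h,i)}
\end{equation}
for all $m(K+1)$ of these pairs $(h,i)$.

\begin{lemma}
\label{lem:tangle}
Under the hypotheses of Theorem~\ref{thm:decoder}, the probability that $\bm S'$ has a balanced tangle of order at most $d$ is at most $\epsilon$.
\end{lemma}
\begin{IEEEproof}[\bf Proof]
Fix a tangle of order $m$. Regard each pair $(h,i)$ as an edge from $h$ to $g(h,i)$ in a multigraph on $H\cup G$. Choose a spanning forest, which has fewer than $2m$ edges. Condition on all entries of $\bm R$ except the entries $\bm R_{ih}$ for edges $(h,i)$ outside the forest.

Since $H$ and $G$ are disjoint, every entry that occurs in the equation of a forest edge is now fixed, and so is every entry in a column of $G$. The forest equations determine the differences of the $w_j$ within each component. For each remaining edge, \eqref{eq:balance} therefore prescribes the value of $\bm R_{ih}$. These entries are distinct and independent, and there are at least $m(K-1)$ of them. So the tangle is balanced with probability at most $J^{-m(K-1)}$.

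There are at most $n^m$ choices for each of $H$ and $G$, and at most $(tm)^{m(K+1)}$ choices for the tests and partners. Also $m\le d\le t$ by Lemma~\ref{lem:basic}. The probability in question is thus at most $\sum_{m\ge1}\beta^m$, where
\[
\beta=n^2t^{2(K+1)}J^{-(K-1)}.
\]
As $K\ge3$, we have $4(K-1)\ge2(K+1)$ and $3(K-1)/K\ge2$. Hence $\beta\le(\epsilon/2)^{K-1}\le\epsilon/2$, and the sum is at most $\epsilon$.
\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of Theorem~\ref{thm:decoder}]
Let $S'$ be any realization and put $Q=2dJ$. The claims about its design and maximum delay are immediate. Suppose that $S'\odot\vec x=S'\odot\vec x'$ with $\vec x,\vec x'\in\Rnd$. These two vectors have at most $2d$ finite entries between them. For each such entry $v$, exactly $J-1$ values of $\theta\in\{0,\dots,Q-1\}$ satisfy $(v+\theta)\bmod Q>Q-J$. Choose a $\theta$ that satisfies this for none of them, and define
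\[
f(v)=\lfloor(v+\theta)/Q\rfloor,\qquad f(\infty)=\infty .
\]
Then $f(S'_{ij}+v)=S_{ij}+f(v)$ for every entry $v$ of $\vec x$ or $\vec x'$. Since $f$ is nondecreasing, it commutes with minima, and so $S\odot f(\vec x)=S\odot f(\vec x')$. As $S$ is a code, $f(\vec x)=f(\vec x')$. In particular $\vec x$ and $\vec x'$ have the same support. Each member of the support has a private test, so $\vec x=\vec x'$. This proves part 1.

For part 2, Lemma~\ref{lem:tangle} lets us assume that $S'$ has no balanced tangle of order at most $d$. Let $\vec x\in\Rnd$ have support $X$, and let $\vec y=S'\odot\vec x$. For $j\in X$ we have $y_i\le S'_{ij}+x_j$ throughout $B_j$, with equality on the nonempty set $P_j$. Therefore
\[
X\subseteq L,\qquad \hat x_j=x_j,\qquad P_j\subseteq A_j\quad(j\in X).
\]
The minimum in each test of $Y$ is attained by a member of $X$, so $X$ is a cover. Conversely, the values $\hat x_j$ on any cover form a vector in $\Rnd$ with outcome $\vec y$. By part 1, $X$ is the only cover.

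\emph{Step 1.} If $|X|<d$, then $L=X$ because the design is $(d-1)$-disjunct. If $|X|=d$ and $|L|\le d$, then again $L=X$. So Step 1 is correct, and beyond it we have $|X|=d$.

\emph{Step 2.} Anything returned here is a cover and so equals $X$. Suppose that $|P_j|\le K$ for some $j\in X$. The block of each $z\in L\setminus X$ meets $P_j$, since otherwise it would be covered by the $d-1$ blocks of $X\setminus\{j\}$. The block $B_j$ also meets $P_j$, and the other blocks of $X$ do not. Thus $U_T=X\setminus\{j\}$ for $T=P_j$, and Step 2 succeeds. Beyond it we have $|P_j|>K$ for every $j\in X$.

\emph{Step 3.} Suppose that $F$ is a proper subset of $X$ at the start of a round, and put $X'=X\setminus F$. For $j\in X'$ we have $P_j\subseteq A_j\cap W$, so $X'\subseteq C$. No member of $F$ is in $C$. Every test in $W$ lies in $A_j$ for some $j\in X'$. Hence, if the round finds a person $z$, then $z\in X'$.

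Suppose that the round finds nobody, and put $Z=C\setminus X$. Then the following two statements hold.
\begin{itemize}
\item For $j\in X'$, each of the more than $K$ tests in $P_j$ lies in $A_z$ for a second person $z\in C$. The test is private, so $z\in Z$. In particular $Z\ne\emptyset$.
\item For $z\in Z$, each of the more than $K$ tests in $A_z\cap W$ lies in $A_j$ for some $j\in X'$.
\end{itemize}
If $|Z|\le|X'|$, the first statement gives a tangle with $H=X'$ and $G=Z$. Otherwise, the second gives a tangle in which $H$ consists of $|X'|$ members of $Z$ and $G=X'$. Either tangle has order $|X'|\le d$. It is balanced with $w_j=\hat x_j$, because both sides of~\eqref{eq:balance} equal $y_i$. This is a contradiction. So every round adds a new member of $X$, and Step 3 returns $X$.

Computing $L$ and the sets $A_j$ takes $O(nt)$ operations. The same bound holds for each of the at most $t^K$ sets $T$ in Step 2 and each of the $d\le t$ rounds in Step 3.
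\end{IEEEproof}

The choice $K=3$ gives a running time linear in $n$. A larger $K$ removes the dependence of the delays on $n$.

\begin{cor}
\label{cor:tradeoff}
Let $0<\delta\le1$, $0<\epsilon<1$ and $J=\lceil2t^{4+3/\delta}/\epsilon\rceil$. With probability at least $1-\epsilon$, the $J$-perturbation of a $(t,n,d)$-tropical code is decoded on all of $\Rnd$ in $O(n^{1+\delta}t^4)$ operations. On a $d$-separable design, the same holds for independent uniform delays in $\{0,\dots,J-1\}$.
\end{cor}
\begin{IEEEproof}[\bf Proof]
Take $K=\max\{3,\lceil\delta\log n/\log t\rceil\}$. Then $n^{3/K}\le t^{3/\delta}$ and $t^K\le t^3n^\delta$, so Theorem~\ref{thm:decoder} applies. For the last claim, perturb the zero-delay schedule, which is a code by Lemma~\ref{lem:basic}.
\end{IEEEproof}

\section{Result II: Hardness Without Delays}
\label{sec:nodelay}

The randomized strong exponential time hypothesis (SETH)~\cite{IP} asserts that there is no $\gamma<1$ such that, for every $k$, the satisfiability of $k$-CNF formulas in $N$ variables can be decided in randomized time $O(2^{\gamma N})$. In the next theorem the schedule is part of the input, and a randomized decoder must succeed with probability at least $1/2$ on each valid input.

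\begin{thm}
\label{thm:nodelay}
Consider $(t,n,d)$-tropical codes with maximum delay zero, or equivalently $d$-separable designs.
\begin{enumerate}
\item If they can all be decoded in randomized polynomial time, then $\NP=\RP$.
\item If, for some fixed $d\ge2$ and $\delta>0$, they can all be decoded in randomized time $n^{d-\delta}t^{O(1)}$, then randomized SETH is false.
\end{enumerate}
\end{thm}

We will use two lemmas to establish Theorem~\ref{thm:nodelay}.

\begin{lemma}[Valiant--Vazirani~\cite{VV}; see also {\cite[Ch.~17]{AB}}]
\label{lem:vv}
Let $\mathcal A\subseteq\F_2^N$ be nonempty. Choose $k$ uniformly from $\{2,\dots,N+1\}$, and choose $k$ independent uniformly random affine equations over $\F_2$. With probability at least $1/(8N)$, exactly one member of $\mathcal A$ satisfies all of them. Consequently, $\NP=\RP$ if a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every 3-CNF formula that has exactly one.
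\end{lemma}

Separability requires more than one outcome having a unique explanation, since it concerns all outcomes at once. The next lemma supplies the missing step.

\begin{lemma}
\label{lem:product}
Let $\mathcal E$ be a family of subsets of $[n]$ with at most one transversal of size at most $d$. Let $\mathcal G$ be the family of tests of a $d$-disjunct design on $n$ persons. Then the tests $E\cup G$, for $E\in\mathcal E$ and $G\in\mathcal G$, form a $d$-separable design. If the transversal exists, all tests are positive for it.
\end{lemma}
\begin{IEEEproof}[\bf Proof]
Let $|X|\le d$, and suppose that $X$ misses some $E\in\mathcal E$. For each $z\notin X$ there is a $G\in\mathcal G$ that contains $z$ and misses $X$. The test $E\cup G$ is negative and contains $z$. So $X$ is exactly the set of persons who lie in no negative test, and since $n>d$, some test is negative. The only set of size at most $d$ not treated so far is the transversal, and it has no negative test.
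\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of Theorem~\ref{thm:nodelay}]
For part 1, take a 3-CNF formula in $m$ variables with exactly one satisfying assignment. Let the persons be its $2m$ literals and put $d=m$. Let $\mathcal E$ consist of the clauses and the pairs $\{\lambda,\bar\lambda\}$ of complementary literals. The only transversal of size at most $d$ is the set of true literals of the satisfying assignment. Apply Lemma~\ref{lem:product} with $\mathcal G$ the family of singletons. With zero delays, decoding the outcome $\vec 0$ yields the assignment. Lemma~\ref{lem:vv} now gives $\NP=\RP$.

For part 2 we may assume $\delta\le1$. We use the splitting reduction of~\cite{Williams,PW}. Given a CNF formula $\Psi$ in $N\ge d$ variables, draw random equations as in Lemma~\ref{lem:vv}. Split the variables into $d$ nearly equal groups. A person is a pair $(a,\alpha)$, where $a\in[d]$ and $\alpha$ is an assignment to group $a$. Thus $n=O_d(2^{N/d})$. Let $\mathcal E$ consist of the following sets.
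\begin{itemize}
\item For each group, the set of all persons of that group.
\item For each clause, the set of persons whose partial assignment satisfies it.
\item For each random equation $\sum_af_a=b$, with $f_a$ linear in the variables of group $a$, and each $(b_1,\dots,b_d)\in\F_2^d$ with $\sum_ab_a\ne b$, the set $\{(a,\alpha):f_a(\alpha)\ne b_a\}$.
\end{itemize}
A transversal of size at most $d$ picks one person from each group. Such transversals correspond bijectively to the assignments that satisfy $\Psi$ and all the equations. If $\Psi$ is satisfiable, then with probability at least $1/(8N)$ there is exactly one.

Apply Lemma~\ref{lem:product} with a Kautz--Singleton design $\mathcal G$. For fixed $d$, the number of tests is polynomial in the length $|\Psi|$ of the formula, and the design is built in time $n|\Psi|^{O(1)}$. Run the decoder on the outcome $\vec 0$ for at most its stated time, and accept only if its answer satisfies $\Psi$. Repeating this $O(N)$ times decides satisfiability with one-sided error in time $2^{(1-\delta/d)N}|\Psi|^{O(1)}$. This contradicts randomized SETH.
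\end{IEEEproof}

\begin{rmk}
For $k$-CNF formulas with fixed $k$, the designs in part 2 have $t=(\log n)^{O(1)}$. By Corollary~\ref{cor:tradeoff}, polylogarithmic delays on these same designs bring the decoding time down to $n^{1+\delta}$ for any fixed $\delta>0$.
\end{rmk}

\section{Result III: Hardness for Every Schedule with Small Delays}
\label{sec:smalldelay}

The hard instances above use one particular schedule. We now build designs that stay hard whichever small delays are put on them.

Let $\Phi(\vec u,\vec v)$ be a 3-CNF formula with no repeated clause. Its $m\ge4$ variables are divided into two lists $\vec u$ and $\vec v$, the first of which may be empty. Call $\Phi$ \emph{unambiguous} if, for each value of $\vec u$, at most one value of $\vec v$ satisfies it.

\begin{thm}
\label{thm:smalldelay}
There are a constant $c>0$ and two deterministic polynomial-time algorithms with the following properties.
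\begin{enumerate}
\item Given $\Phi$, the first algorithm outputs an integer $d$ and a design with $n\ge d^4$ persons and $t=O(d^2)$ tests. If $\Phi$ is unambiguous, the design is $d$-separable and $(d-1)$-doubly disjunct.
\item The second algorithm is given $\Phi$, a value of $\vec u$, and any schedule $S$ on this design with maximum delay at most $t^c$. It outputs a vector $\vec y$ and an injection $\phi$ from the literals of $\Phi$ to the persons. If some assignment extending $\vec u$ satisfies $\Phi$, then $\vec y=S\odot\vec x$ for an $\vec x\in\Rnd$ in which $\phi(\lambda)$ is infected exactly when $\lambda$ is true in that assignment.
\end{enumerate}
\end{thm}

By Lemma~\ref{lem:basic} and Bassalygo's bound, $O(d^2)$ tests is optimal for these $n$ and $d$ up to a constant factor.

The proof has two parts. First, when the delays are small, a counting argument finds many persons and tests among which the delays are equal and hence reveal nothing. Second, strongly infected persons, called \emph{masks}, hide every other test in which those persons appear. The location of the uninformative part depends on the schedule, so the masks must be able to select it anywhere. At the same time, no choice of masks may destroy separability.

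\subsection{Construction}

Let $\Lambda$ be the set of $2m$ literals of $\Phi$. For a value of $\vec u$, let $\mathcal H_{\vec u}$ consist of the clauses of $\Phi$, the pairs $\{\lambda,\bar\lambda\}$, and the singletons $\{\lambda\}$ for the literals made true by $\vec u$. The transversals of $\mathcal H_{\vec u}$ of size at most $m$ are the sets of true literals of satisfying assignments that extend $\vec u$. Each has exactly $m$ elements, and there is at most one when $\Phi$ is unambiguous. Let $\mathcal H^+_{\vec u}$ be the family of $4$-subsets of $\Lambda$ that contain a member of $\mathcal H_{\vec u}$.

Put $\rho=2m(m+1)^2$, and choose a prime $q$ with $3m\rho^4\le q\le6m\rho^4$. The set of \emph{points} is $I=[\rho]\times\F_q$. A \emph{curve} is the graph over $[\rho]$ of a polynomial of degree at most $4$ over $\F_q$. There are $q^5$ curves, and two distinct curves share at most four points.

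\begin{defn}
A \emph{plan} is a triple $(\vec u,\phi,\mathcal T)$, where $\phi:\Lambda\to I$ is injective and $\mathcal T$ is a set of curves, such that for every $e\in\mathcal H^+_{\vec u}$ at least $m+1$ curves in $\mathcal T$ contain $\phi(e)$.
\end{defn}

A plan can be checked in time polynomial in $m$. So we can build a Boolean circuit of polynomial size whose inputs are $\vec u$, an encoding of $\phi$, a bit $o_p$ for each curve $p$, and a bit $h_a$ for each point $a$. It accepts exactly when $(\vec u,\phi,\{p:o_p=1\})$ is a plan and $(h_a)_{a\in I}$ is the indicator of $\phi(\Lambda)$. Introducing one variable per gate turns the circuit into a 3-CNF formula $\Gamma$ with $O(1)$ clauses per variable. The satisfying assignments of $\Gamma$ are the accepted inputs together with their gate values.

Take $m+1$ copies $\Gamma^0,\dots,\Gamma^m$ of $\Gamma$ on disjoint sets of variables. For each curve $p$, add one more variable $s_p$ and the clauses $\{\bar o^{\,b}_p,s_p\}$ for $0\le b\le m$, where $o^b_p$ is the copy of $o_p$ in $\Gamma^b$. Let $D$ be the total number of variables. Their $2D$ literals are the \emph{masks}. Let $\mathcal E$ consist of all these clauses, including those of the $\Gamma^b$, and the $D$ pairs of complementary masks.

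Put $d=D+m$. The persons of the \emph{core design} are the points and the masks. Its tests are:
\begin{itemize}
\item[(a)] $\{\mu\}$ for each mask $\mu$;
\item[(b)] $E\cup\{a\}$ for each $E\in\mathcal E$ and each point $a$;
\item[(c)] $\{h^b_a,a\}$ for each point $a$ and $0\le b\le m$;
\item[(d)] $p\cup\{\bar s_p\}$ for each curve $p$.
\end{itemize}
We have $|\mathcal E|=O(D)$, $(m+1)|I|\le D$ and $q^5\le D$, so there are $O(d^2)$ tests.

To finish the construction, add a Kautz--Singleton design on new persons and new tests, with $k=3$ and a prime $3d<r\le6d$. Then perform every test twice. The final design has $n\ge r^4\ge d^4$ and $t=O(d^2)$, and it is built in time polynomial in $m$. Fix an absolute constant $c>0$ small enough that $t^c\le m$ for all $m\ge4$.

\subsection{Separability of the design}

\begin{lemma}
\label{lem:separable}
If $\Phi$ is unambiguous, the core design is $d$-separable.
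\end{lemma}
\begin{IEEEproof}[\bf Proof]
Let two sets of at most $d$ persons have the same positive tests. By the tests (a), they contain the same set $M$ of masks. Write them as $M\cup W$ and $M\cup W'$ with $W,W'\subseteq I$. If $M$ misses some $E\in\mathcal E$, the tests (b) give $W=W'$. So assume that $M$ is a transversal of $\mathcal E$.

Then $M$ contains a literal of every variable. Call a variable \emph{doubled} if $M$ contains both of its literals, and let $\kappa$ be the number of doubled variables. We have $|M|=D+\kappa$, and so
\[
\kappa\le m,\qquad |W|,|W'|\le m-\kappa .
\]
Some copy $\Gamma^b$ therefore has no doubled variable. On that copy $M$ is a satisfying assignment, which describes a plan $(\vec u,\phi,\mathcal T)$. Put $V=\phi(\Lambda)$.

For $a\notin V$ we have $h^b_a\notin M$, so the tests (c) give
\begin{equation}
\label{eq:outside}
W\setminus V=W'\setminus V .
\end{equation}
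For $p\in\mathcal T$ we have $\bar o^{\,b}_p\notin M$, so the clause $\{\bar o^{\,b}_p,s_p\}$ forces $s_p\in M$. Hence $\bar s_p\in M$ only if $s_p$ is doubled. This happens for at most $\kappa$ curves in $\mathcal T$.

Suppose that $\phi^{-1}(W)$ misses some $E\in\mathcal H_{\vec u}$, and let $z\in V\setminus W$. The set $E\cup\{\phi^{-1}(z)\}$ has at most four elements and is disjoint from $\phi^{-1}(W)$. At least $m\ge4$ literals lie outside $\phi^{-1}(W)$, so this set extends to some $e\in\mathcal H^+_{\vec u}$ with $\phi(e)\cap W=\emptyset$.

At least $m+1$ curves in $\mathcal T$ contain $\phi(e)$, and they are pairwise disjoint outside $\phi(e)$. At most $m-\kappa$ of them meet $W$, and at most $\kappa$ of them have $\bar s_p\in M$. So for one of them the test $p\cup\{\bar s_p\}$ is negative for $M\cup W$. It is then negative for $M\cup W'$ as well. It contains $z$, so $z\notin W'$.

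Together with~\eqref{eq:outside}, this shows that $W'\subseteq W$. In particular $\phi^{-1}(W')$ also misses $E$, and the same argument gives $W\subseteq W'$. By symmetry, $W=W'$ unless both $\phi^{-1}(W)$ and $\phi^{-1}(W')$ are transversals of $\mathcal H_{\vec u}$. In that last case, unambiguity makes the two transversals equal. They have $m$ elements, so they account for all of $W$ and $W'$, and again $W=W'$.
\end{IEEEproof}

\subsection{Hardness of decoding}

The next lemma locates the part of the design on which the delays reveal nothing.

\begin{lemma}
\label{lem:ramsey}
On each curve separately, color the points with at most $(m+1)^2$ colors. Then there is a set $V$ of $2m$ points with the following property. For every $4$-subset $e$ of $V$, there are at least $m+1$ curves $p$ such that $p\cap V=e$ and $e$ is monochromatic on $p$. The set $V$ and these curves can be found in time polynomial in $m$.
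\end{lemma}
\begin{IEEEproof}[\bf Proof]
At most $\rho^4q^4$ sets of four points lie on a curve. Call such a set \emph{poor} if it is monochromatic on fewer than $3m$ of the curves that contain it. The number of pairs consisting of a curve and a poor set monochromatic on that curve is less than $3m\rho^4q^4\le q^5$. So on some curve no poor set is monochromatic. This curve has $\rho=2m(m+1)^2$ points, and we let $V$ be $2m$ of them with the same color.

No $4$-subset $e$ of $V$ is poor, so $e$ is monochromatic on at least $3m$ curves. Each point of $V\setminus e$ lies on at most one of these curves. Discarding those curves leaves at least $3m-(2m-4)\ge m+1$. Everything can be found by listing the curves and their $4$-subsets.
\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of Theorem~\ref{thm:smalldelay}]
A union of $d$-separable designs on disjoint persons and disjoint tests is $d$-separable, and repeating tests preserves separability. So part 1 follows from Lemma~\ref{lem:separable} and Theorem~\ref{thm:doubling}.

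For part 2, the schedule $S$ has maximum delay at most $m$. Color each point of a curve $p$ by its pair of delays in the two copies of the test $p\cup\{\bar s_p\}$. Find $V$ by Lemma~\ref{lem:ramsey}, and choose any bijection $\phi:\Lambda\to V$. For each $e\in\mathcal H^+_{\vec u}$, put into $\mathcal T$ the curves that the lemma provides for $\phi(e)$. Then $(\vec u,\phi,\mathcal T)$ is a plan.

Evaluate the circuit on this plan, give the resulting assignment to every $\Gamma^b$, and set $s_p=1$ exactly when $p\in\mathcal T$. Let $M$ be the set of the $D$ true masks. It is a transversal of $\mathcal E$. Define $\vec y$ as follows.
\begin{itemize}
\item If test $i$ meets $M$, put $y_i=\min_{\mu\in M}S_{i\mu}$.
\item If test $i$ is a copy of $p\cup\{\bar s_p\}$ with $p\in\mathcal T$, then it misses $M$ and the four points of $p\cap V$ have a common delay $\tau_i$ in it. Put $y_i=m+1+\tau_i$.
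\item For every other test, put $y_i=\infty$.
\end{itemize}
All of this takes polynomial time and uses no knowledge of a satisfying assignment.

Now let $\Lambda^*$ be the set of true literals of a satisfying assignment that extends $\vec u$. Let $\vec x$ be $0$ on $M$, $m+1$ on $\phi(\Lambda^*)$, and $\infty$ elsewhere. It has $D+m=d$ finite entries. We check that $S\odot\vec x=\vec y$.

In a test that meets $M$, a mask contributes at most $m$ and a point contributes at least $m+1$, so the outcome is as stated. This covers all tests (b), the tests (c) with $a\in V$, and the tests (d) with $p\notin\mathcal T$. For $p\in\mathcal T$ we have $p\cap V=\phi(e)$ for some $e\in\mathcal H^+_{\vec u}$. The set $e$ contains a member of $\mathcal H_{\vec u}$, so it meets $\Lambda^*$. Whichever points of $\phi(e)$ are infected, the outcome is $m+1+\tau_i$. The remaining tests are the tests (a) of false masks, the tests (c) with $a\notin V$, and the Kautz--Singleton tests. None of them contains an infected person.
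\end{IEEEproof}

We can now state the upper and lower bounds in the same terms.

\begin{defn}
An \emph{efficient scheme with delay $l(t)$} is a pair of polynomial-time algorithms. The first is randomized. Given $d$ and a $d$-separable design with $t$ tests, it outputs a schedule on that design with maximum delay at most $l(t)$, and possibly some auxiliary data. For every such design, with probability at least $1/2$ over this output, the second algorithm uses it to recover every $\vec x\in\Rnd$ from its outcome.
\end{defn}

\begin{cor}
\label{cor:threshold}
Let $c$ be as in Theorem~\ref{thm:smalldelay}.
\begin{enumerate}
\item There is an efficient scheme with delay $4t^7$.
\item Unless $\NP=\RP$, there is no efficient scheme with delay $t^c$.
\item There is a polynomial-time constructible sequence of $d$-separable designs, with $n\ge d^4$ and $t=O(d^2)$, that has the following property. Suppose that each design carries some schedule with maximum delay at most $t^c$ for which a circuit of polynomial size recovers every $\vec x\in\Rnd$ with finite entries at most $t$. Then integers can be factored by circuits of polynomial size.
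\end{enumerate}
\end{cor}
\begin{IEEEproof}[\bf Proof]
Part 1 is Corollary~\ref{cor:tradeoff} with $\delta=1$ and $\epsilon=1/2$.

For part 2, let $\Phi$ have exactly one satisfying assignment, and take $\vec u$ empty. Build the design, let the scheme choose a schedule, compute $\vec y$, and decode it. This finds the assignment with probability at least $1/2$, so Lemma~\ref{lem:vv} gives $\NP=\RP$.

For part 3, consider a circuit that takes a positive $N$-bit integer $\vec u$ and a list of $N$ integers of $N$ bits each. It accepts if the list is nondecreasing, each entry is $1$ or prime, and the product is $\vec u$. Such circuits can be built in polynomial time~\cite{AKS}. Let $\Phi_N(\vec u,\vec v)$ be the associated 3-CNF formula, where $\vec v$ consists of the list and the gate values. It is unambiguous by unique factorization. Take the designs that Theorem~\ref{thm:smalldelay} builds from the formulas $\Phi_N$. Hardwire the schedule into the second algorithm of that theorem and compose it with the decoding circuit. The Ct values that arise are $0$ and $m+1\le t$, so the composition factors every $N$-bit integer.
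\end{IEEEproof}

\section{Comparison}
\label{sec:comparison}

There are now three ways to obtain a zero-error tropical code together with a decoder:
\begin{enumerate}
\item Take any code and search over sets of $d$ persons;
\item Use a design with additional structure, such as a $d$-disjunct design or those of~\cite{Fan,Vorobyev,INR,CN}, and decode the binary outcomes first;
\item Take any code, perturb its delays, and use the decoder of Section~\ref{sec:alg}.
\end{enumerate}
The first method takes about $n^d$ steps, and by Theorem~\ref{thm:nodelay} this exponent cannot be lowered for all codes under randomized SETH. The second method is fast and needs no delays, but it restricts the design. The third is fast and places no restriction on the design. It applies, for instance, to the codes built on the doubly disjunct designs of~\cite{KW}. It also shows that efficient decoding costs no tests in the tropical model with unrestricted delays. For every $n$ and $d$, the least possible $t$ is attained by a code that can be decoded in $O(nt^4)$ operations.

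Table~\ref{tab:summary} collects the results for separable designs, on which delays are never needed for injectivity. The upper bounds hold with probability at least $1/2$ over the delays, and for all inputs simultaneously.

\begin{table}[h]
\centering
\caption{Worst-case decoding cost over all $d$-separable designs}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
Maximum delay & Decoding time & Assumption\\
\midrule
$0$, with $d\ge2$ fixed & not $n^{d-\delta}t^{O(1)}$ & randomized SETH\\
at most $t^c$ & no efficient scheme & $\NP\ne\RP$\\
$O(t^{4+3/\delta})$ & $O(n^{1+\delta}t^4)$ & none\\
$O(t^4n)$ & $O(nt^4)$ & none\\
\bottomrule
\end{tabular}
\end{table}

The lower bounds concern specially built designs. They do not rule out good designs that decode quickly with small delays, and the second method provides such designs. The upper bounds assume exact tropical arithmetic, and their delays are far larger than the roughly $40$ cycles of a real PCR run. Our results describe the model and are not a laboratory protocol.

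\section{Conclusion}
\label{sec:conclusion}

We have shown that every tropical code becomes efficiently decodable after a perturbation that keeps its design and enlarges its range of delays by a factor polynomial in the number of tests. Unless $\NP=\RP$, polynomially large delays are also necessary for a method that works on all separable designs. In particular, delays can be essential for computation on designs where they add no information. The exponents $c$ and $7$ are not optimized, and we do not know whether there is a single critical exponent between them. We also do not know whether the random perturbation can be replaced by an explicit one of comparable size.

\end{document}
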